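# Sharp thresholds and complete stagnation for the accelerated bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated bootstrap is a Richardson iteration for inverting the resampling operator. Schäfer showed that on moment polynomials of order $m$ it converges linearly in the $1$-norm once the sample size $N$ reaches $8m^2$, and that $m$ suitable step sizes remove the bias exactly. This work determines how far acceleration can improve these results. We consider all estimators that combine successive generations of size-$N$ resamples with nonrandom real weights. We measure them in the same norm, which equals the worst-case bias over kernels of $m$ arguments bounded by one. As $m\to\infty$, uniform linear convergence has a sharp threshold at $N\approx0.347\,m^2$ for the ordinary iteration, at $N=m^2/\pi$ for arbitrary real step sizes, and at $N=m^2/(2\pi)$ for arbitrary weights. If $N$ is below a threshold by a fixed factor, the corresponding schemes need $\Omega(m)$ generations to improve on the estimator that always returns zero. If $m\le N\le m(m-1)/(60\log m)$, every scheme needs at least $m$ generations to do so, and Schäfer's nonstationary bootstrap is exactly optimal.

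## 1. Introduction and overview

### 1.1. Background: The bootstrap as a linear solver

**Iterated resampling.** Let $X^1$ be the empirical distribution of $N$ independent draws from a population $X^0$. For a nonlinear functional $F$, the mean of $F(X^1)$ generally differs from $F(X^0)$. The iterated bootstrap draws further generations $X^2,X^3,\ldots$, each by resampling its predecessor. It then cancels bias with a linear combination of the values $F(X^i)$ [8]. This combination is a truncated Neumann series for the inverse of the resampling operator [10, 13].

**Finite sample theory.** Schäfer [17] represents the resampling operator on moment polynomials of order $m$ by a triangular matrix $\mathbf S$ indexed by set partitions. He computes $\|\mathbf I-\mathbf S\|_1$ and finds that it is at most $1/2$ for $N\ge8m^2$, whereas a single step fails to contract for $N=o(m^2)$. He also introduces a nonstationary bootstrap. Its $m$ step sizes are the reciprocal eigenvalues of $\mathbf S$, and it is unbiased for every $N\ge m$.

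**The prospect of acceleration.** That one step fails to contract says little about many steps. For $N=\alpha m^2$ with any fixed $\alpha>0$, the eigenvalues of $\mathbf S$ stay in a compact subinterval of $(0,1]$. Judging by the spectrum, Chebyshev or Krylov acceleration should therefore converge at a rate independent of $m$ for every $\alpha$. The $m$ steps of the nonstationary bootstrap would then be very wasteful.

### 1.2. This work: The limits of acceleration

**Three thresholds.** We show that this prediction fails below an explicit value of $\alpha$. Throughout, $N\ge m$, and a scheme of *depth* $k$ is a linear combination of $F(X^1),\ldots,F(X^k)$ with nonrandom real weights. Its bias is measured in the $1$-norm of [17]. By Lemma 2.1, this is the worst case over all populations and all kernels of $m$ arguments bounded by one.

| Family of schemes | Critical sample size as $m\to\infty$ |
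|---|---|
| Ordinary iterated bootstrap | $\approx0.347\,m^2$ |
| Arbitrary real step sizes | $m^2/\pi\approx0.318\,m^2$ |
| Arbitrary real weights | $m^2/(2\pi)\approx0.159\,m^2$ |

If $N$ exceeds the critical size by a fixed factor, a member of the family attains bias $\varepsilon$ at depth $O(\log(1/\varepsilon))$, uniformly in large $m$ (Theorem 3.2). If $N$ falls short by a fixed factor, every member of depth at most $cm$ has bias at least one, where $c>0$ depends only on that factor (Theorem 5.4). This is the bias of returning zero without looking at the data.

**Optimality of the nonstationary bootstrap.** No scheme has bias below one at depth at most $m-CN/m$, for an absolute constant $C$ (Theorem 5.5). For $N\le m(m-1)/(60\log m)$, the least possible bias equals one up to depth $m-1$ and then drops to zero (Theorem 4.4). In this regime there is a single bounded kernel whose functional satisfies
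$$F(X^0)=1,\qquad \mathbb E F(X^1)=\cdots=\mathbb E F(X^{m-1})=0,\qquad |F|\le1$$
for every nonatomic population. The order $m^2/\log m$ of this regime is sharp (Theorem 4.5).

**Where $\pi$ comes from.** The following heuristic is not used in the proofs. Let $t=m(m-1)/(2N)$. Among $m$ draws from $X^j$, the number $b$ of repeated values is roughly Poisson with mean $jt$. Give the draws the score $(-1)^{b/2}(\pi/t)^b/(b+1)$ for even $b$, and zero for odd $b$. The Poisson mean of this score is
$$e^{-jt}\,\frac{\sin(\pi j)}{\pi j}.$$
It equals one for the population and vanishes in every later generation. The score is bounded by one precisely when $t\ge\pi$.

## 2. Bootstrap schemes and their worst-case bias

**Notation.** Let $2\le m\le N$ and $(N)_n=N(N-1)\cdots(N-n+1)$. We set
$$\lambda_n=\frac{(N)_n}{N^n},\qquad \tau_n=\sum_{j=1}^n\frac1{\lambda_j},\qquad t_n=\frac{n(n-1)}{2N},\qquad t=t_m,\qquad h=\frac Nm .$$
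Then $1=\lambda_1>\cdots>\lambda_m>0$, and $\lambda_n/\lambda_j\le e^{-(t_n-t_j)}$ for $j\le n$. The lattice of partitions of $\{1,\ldots,m\}$ is $\Pi(m)$, with finest element $\hat0$. We write $\sigma\le\rho$ if $\sigma$ refines $\rho$, and $\#\sigma$ for the number of blocks. The unsigned Stirling numbers of the first and second kind are ${n\brack j}$ and ${n\brace j}$. Logarithms are natural.

**Residual polynomials.** The resampling operator is $[\mathcal SF](X^i)=\mathbb E[F(X^{i+1})\mid X^i]$. A scheme $\sum_{i=1}^k\beta_iF(X^i)$ satisfies
$$F(X^0)-\mathbb E\sum_{i=1}^k\beta_iF(X^i)=[r(\mathcal S)F](X^0),\qquad r(z)=1-\sum_{i=1}^k\beta_iz^i .$$
Averaging over the resamples does not change this bias. The three families of schemes correspond to
$$\mathcal R_{\rm stat}=\{(1-z)^k:k\ge0\}\ \subset\ \mathcal R_{\rm real}=\Big\{\prod_{i=1}^k(1-\eta_iz):k\ge0,\ \eta_i\in\mathbb R\Big\}\ \subset\ \mathcal R_{\rm all}=\{r\in\mathbb R[z]:r(0)=1\}.$$
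Their critical values of $t$ will be
$$\theta_{\rm stat}=\min_{x>0}\frac{x^2+\arccos^2(e^{-x}/2)}{2x}\approx1.439,\qquad \theta_{\rm real}=\frac\pi2,\qquad \theta_{\rm all}=\pi .$$

**The resampling matrix.** The matrix of [17] has entries
$$S_{\rho\sigma}=\frac{(N)_{\#\rho}}{N^{\#\sigma}}\quad\text{for }\sigma\le\rho,$$
and zero otherwise. Its columns are probability vectors. Grouping partitions by their number of blocks makes it block triangular, with diagonal blocks $\lambda_n\mathbf I$. Hence
$$\omega(\mathbf S)=0\qquad\text{for}\qquad \omega(z)=\prod_{n=1}^m(1-z/\lambda_n).\tag{2.1}$$
Up to a redundant factor $1-z$, this is the residual polynomial of the nonstationary bootstrap of [17].

**The meaning of the $1$-norm.** For a measurable kernel $g:(\mathbb R^d)^m\to[-1,1]$, let $F_g(X)=\mathbb E\,g(x_1,\ldots,x_m)$ with $x_1,\ldots,x_m$ drawn independently from $X$. The *tie pattern* of $(x_1,\ldots,x_m)$ is the partition that groups the indices of equal entries.

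**Lemma 2.1.** *For every real polynomial $p$,*
$$\|p(\mathbf S)\|_1=\|p(\mathbf S)\mathbf e_{\hat0}\|_1=\max_{|g|\le1,\ X^0}\big|[p(\mathcal S)F_g](X^0)\big|.$$
*For fixed $N$, this quantity is nondecreasing in $m$. Every nonatomic $X^0$ attains the maximum, with a kernel that depends only on the tie pattern.*

*Proof.* Let $F_{g,\sigma}(X)$ be the mean of $g$ when each block of $\sigma$ receives one independent draw from $X$, shared by all its arguments. Thus $F_g=F_{g,\hat0}$. We count as in [17]. There are $N^{\#\sigma}$ ways to assign sample points to the blocks of $\sigma$, and $(N)_{\#\rho}$ of them merge the blocks into a given $\rho\ge\sigma$. Therefore $\mathcal SF_{g,\sigma}=\sum_\rho S_{\rho\sigma}F_{g,\rho}$, and
$$[p(\mathcal S)F_g](X^0)=\sum_\rho p(\mathbf S)_{\rho\hat0}\,F_{g,\rho}(X^0).\tag{2.2}$$
The modulus of this sum is at most $\|p(\mathbf S)\mathbf e_{\hat0}\|_1$. If $X^0$ is nonatomic and $g$ takes the value $s_\rho$ on the tie pattern $\rho$, then $F_{g,\rho}(X^0)=s_\rho$. Choosing the signs $s_\rho$ appropriately gives equality.

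A kernel may ignore some of its arguments, so the maximum is nondecreasing in $m$. If $\#\sigma=n$, the coarsenings of $\sigma$ form a copy of $\Pi(n)$. The column $\sigma$ of $p(\mathbf S)$ is thus the column $\hat0$ for order $n$. It follows that the column $\hat0$ has the largest norm. ∎

The same worst case is approached by moment polynomials of order $m$. On distributions supported on the standard basis of $\mathbb R^d$, we have
$$F_g(X)=\sum_{i_1,\ldots,i_m}g(\mathbf e_{i_1},\ldots,\mathbf e_{i_m})\prod_{j=1}^m\mathbb E_{x\sim X}[x_{i_j}],$$
where $x_i$ now denotes a coordinate. For a uniform population on this basis and the tie-pattern kernel, $F_{g,\rho}(X^0)\to s_\rho$ as $d\to\infty$.

**Stagnation.** The least bias attainable at depth $k$ is
$$B_k=\min\{\|r(\mathbf S)\|_1:r\in\mathcal R_{\rm all},\ \deg r\le k\}.$$
This is the $1$-norm version of the ideal GMRES problem [7]. We have $1=B_0\ge B_1\ge\cdots\ge B_m=0$. Whenever $B_k=1$, a single example defeats all schemes of depth $k$.

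**Lemma 2.2.** *If $B_k=1$, there is a kernel with $|g|\le1$ such that $F_g(X^0)=1$ and $\mathbb EF_g(X^i)=0$ for $1\le i\le k$, for every nonatomic $X^0$.*

*Proof.* By Lemma 2.1, $B_k$ is the $\ell^1$ distance from $\mathbf e_{\hat0}$ to the span of $\mathbf S\mathbf e_{\hat0},\ldots,\mathbf S^k\mathbf e_{\hat0}$. Duality yields $\mathbf s\in[-1,1]^{\Pi(m)}$ that is orthogonal to this span and has $s_{\hat0}=B_k$. Apply (2.2) to the corresponding tie-pattern kernel. ∎

**Counting blocks.** Summing the entries of $\mathbf S$ by level, as in [17], gives the triangular $m\times m$ matrix
$$P_{nj}={n\brace j}\frac{(N)_j}{N^n}={n\brace j}\lambda_jN^{j-n}.$$
For $\#\sigma=n$ and every polynomial $p$, we have $\sum_{\#\rho=j}p(\mathbf S)_{\rho\sigma}=p(\mathbf P)_{nj}$. In particular,
$$\sum_{j=1}^m|p(\mathbf P)_{mj}|\le\|p(\mathbf S)\|_1.\tag{2.3}$$

## 3. Linear convergence above the critical sample size

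**Comparison with the coalescent.** The matrix $\mathbf S$ describes one generation of ancestry in the Wright–Fisher model. We use its classical approximation by Kingman's coalescent [12], in a form that allows $m$ to grow like $\sqrt N$.

**Lemma 3.1.** *Fix $t_0>0$ and a polynomial $p$, and write $p(e^{-t_0(1-w)})=\sum_{a\ge0}\phi_aw^a$. Then*
$$\limsup_{N\to\infty}\ \max_{m:\ t_m\le t_0}\|p(\mathbf S)\|_1\le\sum_{a\ge0}|\phi_a| .$$

*Proof.* Set $Q_{\sigma\sigma}=-t_{\#\sigma}$, and $Q_{\rho\sigma}=1/N$ if $\rho$ arises from $\sigma$ by merging two blocks. All other entries of $\mathbf Q$ are zero. The matrix $\mathbf J=\mathbf I+\mathbf Q/t_0$ is nonnegative with unit column sums. Hence $p(e^{\mathbf Q})=\sum_a\phi_a\mathbf J^a$ has norm at most $\sum_a|\phi_a|$. Since $\mathbf S$ and $e^{\mathbf Q}$ have norm one, it suffices to show that $\|\mathbf S-e^{\mathbf Q}\|_1\to0$ uniformly.

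Let $\#\sigma=n$. There are $(n)_{2a}/(2^aa!)$ partitions $\rho$ that arise from $\sigma$ by merging $a$ disjoint pairs of blocks. For each of them,
$$S_{\rho\sigma}=\lambda_{n-a}N^{-a}\ge\lambda_nN^{-a},\qquad (e^{\mathbf Q})_{\rho\sigma}\ge e^{-t_n}N^{-a}\ge\lambda_nN^{-a}.$$
For the second bound, note that $\mathbf Q+t_n\mathbf I$ is nonnegative on the coarsenings of $\sigma$, and that the $a$ mergers can occur in $a!$ orders. Both columns are probability vectors, so their $\ell^1$ distance is at most
$$2\Big(1-\lambda_n\sum_{a\ge0}\frac{(n)_{2a}}{(2N)^aa!}\Big).$$
Along any sequence with $N\to\infty$ and $t_n\to s\in[0,t_0]$, we have $\lambda_n\to e^{-s}$ and $(n)_{2a}/(2N)^a\to s^a$. By Fatou's lemma, the distance tends to zero. Uniformity follows by passing to subsequences. ∎

**Polynomials that are small on the symbol.** Lemma 3.1 reduces convergence to a scalar approximation problem in the complex plane.

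**Theorem 3.2.** *Let $\mathcal R$ be one of the three families, let $\theta$ be its critical value, and let $0<t_0<\theta$. There are $r\in\mathcal R$ and $N_0$, depending only on $\mathcal R$ and $t_0$, such that*
$$\|r(\mathbf S)^j\|_1\le2^{-j}\qquad\text{for all } j\ge0,$$
*whenever $N\ge N_0$ and $m(m-1)/(2N)\le t_0$.*

*Proof.* Let $\Omega=\{e^{-s}:|s-t_0|\le t_0\}$, a compact subset of the closed unit disk. We first find $r_0\in\mathcal R$ with $\max_\Omega|r_0|<1$.

For $\mathcal R_{\rm stat}$, take $r_0=1-z$, which vanishes at the point given by $s=0$. Every other $s=x+\mathrm iy$ in the disk has $x>0$ and $(x^2+y^2)/(2x)\le t_0$. The inequality $|1-e^{-s}|\ge1$ is equivalent to $\cos y\le e^{-x}/2$. It would force $|y|\ge\arccos(e^{-x}/2)$, and thus $t_0\ge\theta_{\rm stat}$.

For $\mathcal R_{\rm real}$, the set $\Omega$ lies in the open right half-plane because $t_0<\pi/2$. Take $r_0=1-\eta z$ with $\eta>0$ small.

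For $\mathcal R_{\rm all}$, the set $\Omega$ misses $(-\infty,0]$ because $t_0<\pi$. The origin thus lies in the unbounded component of its complement. Runge's theorem gives a polynomial $q$ with $|q(z)-1/z|\le1/2$ on $\Omega$. Since $\Omega$ is symmetric under conjugation, we may take $q$ real. Set $r_0=1-zq(z)$.

By continuity, there are $\varepsilon>0$ and $\kappa<1$ with $|r_0(e^{-t_0(1-w)})|\le\kappa$ for $|w|\le1+\varepsilon$. By Cauchy's estimate, the Taylor coefficients of $r_0^{\,l}(e^{-t_0(1-w)})$ have absolute sum at most $\kappa^l(1+\varepsilon)/\varepsilon$. Choose $l$ so that this is at most $1/4$, and apply Lemma 3.1 to $r=r_0^{\,l}$. ∎

The schemes of [17] start from the plug-in estimator and so contain a factor $1-z$. Imposing this factor changes the bound by a factor of at most two.

## 4. Total nonnegativity and the optimality of $m$ steps

**A dual vector.** We will construct $\mathbf v\in\mathbb R^m$ such that
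$$\mathbf e_m^Tp(\mathbf P)\mathbf v=p(0)\qquad\text{whenever }\deg p<m.\tag{4.1}$$
By (2.3), the bound $\|\mathbf v\|_\infty\le1$ then implies $B_{m-1}=1$. Expanding $\mathbf v$ in eigenvectors involves severe cancellation, so we control it through sign patterns instead.

**Total nonnegativity.** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Products and direct sums of TN matrices are TN. By Cramer's rule, the $(i,j)$ entry of the inverse of a nonsingular TN matrix is zero or has sign $(-1)^{i+j}$. We use two published results.

- The matrix of Stirling numbers of the second kind is TN (Brenti [1]).
- Suppose two consecutive rows of a TN matrix have positive first entries, and all later rows have first entry zero. Subtracting a multiple of the upper row to cancel the first entry of the lower row gives a TN matrix (Whitney [19]; see also [5, Chapter 2]).

We list the levels in the order $m,m-1,\ldots,1$. The matrix $\mathbf P$ is TN, since it arises from the Stirling matrix by positive diagonal scalings and by reversing both rows and columns.

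**Lemma 4.1.** *For each $n\le m$ there are $\gamma_{n,0},\ldots,\gamma_{n,n-1}\ge0$ such that*
$$\mathbf e_n^T=\mathbf e_m^Tq_n(\mathbf P),\qquad q_n(z)=\prod_{l=n+1}^m(z-\lambda_l)\ \sum_{i=0}^{n-1}(-1)^i\gamma_{n,i}z^i .$$
*Moreover, (4.1) has a unique solution.*

*Proof.* The row vector $\mathbf u_n^T=\mathbf e_m^T\prod_{l>n}(\mathbf P-\lambda_l\mathbf I)$ is supported on the levels $n,\ldots,1$. Let $\mathbf K_n$ be the $n\times n$ matrix with rows $\mathbf u_n^T\mathbf P^i$, $0\le i<n$, restricted to these levels. We show by downward induction that $\mathbf K_n$ is nonsingular and TN.

The eigenvector $\boldsymbol\varphi$ of $\mathbf P$ for $\lambda_j$ vanishes below level $j$. With $\varphi_j=1$, it satisfies $(\lambda_j-\lambda_n)\varphi_n=\sum_{j\le l<n}P_{nl}\varphi_l$ for $n>j$. Hence $\varphi_m>0$. If $\mathbf e_m^Tp(\mathbf P)=0$, it follows that $p$ vanishes at all $m$ eigenvalues. So $\mathbf K_m$ is nonsingular, which also proves the claim about (4.1).

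Let $\mathbf A_l$ consist of the first $l$ rows of $\mathbf K_m$. Then
$$\mathbf A_{l+1}=\begin{pmatrix}1&0\\0&\mathbf A_l\end{pmatrix}\begin{pmatrix}\mathbf e_m^T\\ \mathbf P\end{pmatrix}.$$
The second factor has top row $(1,0,\ldots,0)$, so each of its minors is zero, one, or a minor of $\mathbf P$. Hence $\mathbf K_m$ is TN. This step is a standard argument for Markov chains, going back to Karlin [11].

Now suppose $\mathbf K_n$ is nonsingular and TN. Its first column is a positive multiple of $(\lambda_n^i)_{0\le i<n}$. Working from the bottom up, subtract from each row $\lambda_n$ times its predecessor. By Whitney's theorem, the result is TN. Its first column vanishes below the top entry, and deleting its first row and column leaves $\mathbf K_{n-1}$. This completes the induction.

The first row of $\mathbf K_n^{-1}$ expresses $\mathbf e_n^T$ in terms of the rows of $\mathbf K_n$, and its signs alternate. ∎

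**Möbius inversion without signs.** The Stirling matrices of the two kinds are inverse to each other up to signs. Thus $(\mathbf P^{-1})_{nj}=(-1)^{n-j}Y_{nj}$, where
$$Y_{nj}={n\brack j}\frac{N^{j-n}}{\lambda_n}.$$
Let $\bar{\mathbf v}$ and $\mathbf y$ be the entrywise absolute values of $\mathbf v$ and $\mathbf P\mathbf v$.

**Lemma 4.2.** *We have $\bar{\mathbf v}=\mathbf Y\mathbf y$, and $(\mathbf Y^2\mathbf y)_n\le\tau_n\bar v_n$ for all $n\le m$.*

*Proof.* Let $\chi(z)=\prod_{j\le m}(z-\lambda_j)$, so that $\chi(\mathbf P)=0$. Applying (4.1) to $z^m-\chi(z)$ and to $(1-\chi(z)/\chi(0))/z$ gives
$$\mathbf e_m^T\mathbf P^m\mathbf v=-\chi(0),\qquad \mathbf e_m^T\mathbf P^{-1}\mathbf v=\tau_m .$$
Substitute $\mathbf e_n^T=\mathbf e_m^Tq_n(\mathbf P)$ and write $\Gamma_n=\prod_{l>n}\lambda_l$. We obtain
$$\begin{aligned}
v_n&=q_n(0)=(-1)^{m-n}\,\Gamma_n\gamma_{n,0},\\
(\mathbf P\mathbf v)_n&=-\chi(0)(-1)^{n-1}\gamma_{n,n-1}=(-1)^{m-n}\,|\chi(0)|\,\gamma_{n,n-1},\\
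(\mathbf P^{-1}\mathbf v)_n&=\tau_mq_n(0)+q_n'(0)=(-1)^{m-n}\,\Gamma_n(\tau_n\gamma_{n,0}-\gamma_{n,1}),
\end{aligned}$$
with $\gamma_{1,1}=0$. By the first two lines, there is no cancellation in $\mathbf v=\mathbf P^{-1}(\mathbf P\mathbf v)$, so $\bar{\mathbf v}=\mathbf Y\mathbf y$. The third line gives $(\mathbf Y\bar{\mathbf v})_n=(-1)^{m-n}(\mathbf P^{-1}\mathbf v)_n\le\tau_n\bar v_n$. ∎

The inequality in Lemma 4.2 bounds an exponential moment. Jensen's inequality converts it into a logarithmic bound on consecutive entries of $\mathbf v$.

**Lemma 4.3.** *For $2\le n\le m$, we have $\displaystyle\bar v_{n-1}\le\frac{4\log n}{t_n}\,\bar v_n$.*

*Proof.* We first show that, for $1\le j<n$ and $a=n-j$,
$$\binom n2\le a\,{n\brack j}\Big/{n-1\brack j}\le3\binom n2.\tag{4.2}$$
Let $\epsilon_a$ be the $a$-th elementary symmetric function of $1,\ldots,n-2$. Then ${n-1\brack j}=\epsilon_{a-1}$ and ${n\brack j}=(n-1)\epsilon_{a-1}+\epsilon_a$. Moreover,
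$$a\,\epsilon_a=\sum_{\substack{I\subset\{1,\ldots,n-2\}\\|I|=a-1}}\Big(\prod_{i\in I}i\Big)\sum_{i\notin I}i .$$
The inner sum has $j-1$ distinct terms, so it lies between $\binom j2$ and $\binom{n-1}2$. The middle term of (4.2) therefore lies between $a(n-1)+\binom j2\ge\binom n2$ and $a(n-1)+\binom{n-1}2\le3\binom n2$.

Let $\xi=\lambda_n/\lambda_{n-1}\in(0,1)$. The lower bound in (4.2) gives
$$Y_{n-1,j}\le\frac{\xi a}{t_n}\,Y_{nj},\tag{4.3}$$
which also holds for $j=n$. For $j\le l\le n$ and $b=n-l$, telescoping (4.2) gives
$${n\brack l}\ge\frac1{b!}\prod_{i=l+1}^n\binom i2,\qquad {l\brack j}\Big/{n\brack j}\ge\frac{(a)_b}{3^b}\prod_{i=l+1}^n\binom i2^{-1}.$$
Since $\lambda_n/\lambda_l\ge\xi^b$, we conclude that
$$\frac{\lambda_n(\mathbf Y^2)_{nj}}{Y_{nj}}=\sum_{l=j}^n\frac{\lambda_n}{\lambda_l}\,{n\brack l}{l\brack j}\Big/{n\brack j}\ \ge\ \sum_{b=0}^a\binom ab\Big(\frac\xi3\Big)^b=\Big(1+\frac\xi3\Big)^a.\tag{4.4}$$

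If $\bar v_n=0$, then $y_j=0$ for all $j\le n$, and so $\bar v_{n-1}=0$. Otherwise, let $A$ take the value $n-j$ with probability $Y_{nj}y_j/\bar v_n$. By (4.4) and Lemma 4.2,
$$\mathbb E(1+\xi/3)^A\le\lambda_n\tau_n\le n .$$
Jensen's inequality and $\log(1+\xi/3)\ge\xi/4$ give $\xi\,\mathbb EA\le4\log n$. By (4.3), $\bar v_{n-1}/\bar v_n\le\xi\,\mathbb EA/t_n$. ∎

**Theorem 4.4.** *If $m\le N\le m(m-1)/(60\log m)$, then $B_0=\cdots=B_{m-1}=1$ and $B_m=0$.*

*Proof.* The hypothesis says $t\ge30\log m$, and (4.1) gives $v_m=1$. For $1\le b\le n$, we have $(n)_b\ge(n!)^{b/n}\ge(n/e)^b$. Lemma 4.3 thus yields, for $1\le b<m$,
$$\bar v_{m-b}\le\Big(\frac{4\log m}{t}\Big)^b\frac{m^b(m-1)^b}{(m)_b(m-1)_b}\le\Big(\frac{4e^2\log m}{t}\Big)^b\le1,$$
because $4e^2<30$. For $r\in\mathcal R_{\rm all}$ of degree less than $m$, (4.1) and (2.3) give $1=\sum_jr(\mathbf P)_{mj}v_j\le\|r(\mathbf S)\|_1$. Finally, $B_m=0$ by (2.1). ∎

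**Saving steps.** The logarithm in Theorem 4.4 cannot be removed. For larger samples, truncating $\omega$ gives a shorter scheme with small bias.

**Theorem 4.5.** *For all $N\ge m$ and $1\le\ell\le m$,*
$$B_{m-\ell}\le\frac{8\ell e^t}{\min(m,N/m)} .$$
*In particular, for fixed $\varepsilon>0$, we have $B_{m-1}\to0$ as $m\to\infty$ with $N\ge(1+\varepsilon)m^2/(2\log m)$.*

*Proof.* Put $\mu=\min(m,h)$ and $\kappa=4\ell e^t/\mu$. We may assume $\kappa\le1/2$, and hence $\ell\le\mu/8$. Write $\omega(z)=\sum_i(-1)^i\omega_iz^i$, so that $\omega_i$ is the $i$-th elementary symmetric function of the $1/\lambda_j$. Define
$$r(z)=\sum_{i=\ell}^m\frac{\omega_i}{\omega_\ell}(-z)^{i-\ell}.$$
Then $r\in\mathcal R_{\rm all}$ has degree $m-\ell$. By (2.1), $r(\mathbf S)=-\sum_{i<\ell}(\omega_i/\omega_\ell)(-\mathbf S)^{i-\ell}$.

The matrix $\mathbf S^{-1}$ is a positive diagonal rescaling of the Möbius matrix of $\Pi(m)$, whose nonzero entries have sign $(-1)^{\#\sigma-\#\rho}$. Summing by level therefore involves no cancellation, and
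$$\|\mathbf S^{-1}\|_1=\max_{n\le m}\sum_jY_{nj}=\frac1{\lambda_m}\prod_{i<m}\Big(1+\frac iN\Big)\le\frac{e^t}{\lambda_m}.$$
Next,
$$\lambda_m\tau_m\ge\sum_{b=0}^{m-1}(1-1/h)^b\ge h(1-e^{-m/h})\ge\mu/2 .$$
For $i<\ell$, it follows that $(i+1)\omega_{i+1}\ge\omega_i(\tau_m-i/\lambda_m)\ge\omega_i\mu/(4\lambda_m)$. Thus $\omega_i/\omega_{i+1}\le4\ell\lambda_m/\mu$, and $\|r(\mathbf S)\|_1\le\kappa+\cdots+\kappa^\ell\le2\kappa$.

Under the last hypothesis, $e^t\le m^{1/(1+\varepsilon)}$ and $\mu\ge m/(2\log m)$. ∎

## 5. Stagnation below the critical sample size

**The approach.** Theorem 4.4 requires $t\ge30\log m$. To reach the critical values of $t$, we compare the top levels of $\mathbf P$ with a Toeplitz operator. The comparison error is only a small constant, while the coefficients of $r$ can be exponentially large. We avoid amplifying this error by working with exact eigenvectors of the perturbed operator.

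### 5.1. Two auxiliary estimates

**Persistence of eigenvectors.** For sequences and matrices indexed by $b\ge0$, and for $R>0$, put
$$\|\mathbf x\|_{[R]}=\sup_b|x_b|R^{-b},\qquad \|\mathbf A\|_{[R]}=\sup_b\sum_{b'}|A_{bb'}|R^{b'-b}.$$
The second expression is the operator norm induced by the first. Let $\mathbf T^0$ be upper triangular with $T^0_{b,b+a}=1/a!$. For each $u\in\mathbb C$, the sequence $(u^b)_{b\ge0}$ is an eigenvector of $\mathbf T^0$ with eigenvalue $e^u$.

**Lemma 5.1.** *For $0<R_0<R$ there is $\varepsilon>0$ with the following property. If $\mathbf T$ is upper triangular, $\|\mathbf T-\mathbf T^0\|_{[R]}\le\varepsilon$, and $|u|\le R_0$, then $\mathbf T\mathbf x=e^u\mathbf x$ has a solution with $x_0=1$ and $|x_b|\le R^b$ for all $b$.*

*Proof.* By compactness, it suffices to treat $u$ near a fixed $u_0$ with $|u_0|\le R_0$. Choose $R'\in(|u_0|,R)$ so that $e^w\ne e^{u_0}$ on the circle $|w|=R'$. The Laurent series $1/(e^w-e^{u_0})=\sum_{a\in\mathbb Z}\zeta_aw^a$ converges absolutely on this circle. Hence $G_{bb'}=\zeta_{b'-b}$ defines a matrix with $\|\mathbf G\|_{[R']}<\infty$. Since $\mathbf T^0$ is upper triangular, multiplying the series gives $(\mathbf T^0-e^{u_0}\mathbf I)\mathbf G=\mathbf I$.

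Let $\boldsymbol\Delta=\mathbf T-\mathbf T^0-(e^u-e^{u_0})\mathbf I$. By triangularity, $\|\boldsymbol\Delta\|_{[R']}\le\varepsilon+|e^u-e^{u_0}|$. When this is small, we can define
$$\mathbf x=(\mathbf I+\mathbf G\boldsymbol\Delta)^{-1}\mathbf x^0,\qquad x^0_b=u_0^b .$$
Then
$$(\mathbf T-e^u\mathbf I)\mathbf x=(\mathbf T^0-e^{u_0}\mathbf I)(\mathbf I+\mathbf G\boldsymbol\Delta)\mathbf x=(\mathbf T^0-e^{u_0}\mathbf I)\mathbf x^0=0 .$$
Moreover, $\kappa=\|\mathbf x-\mathbf x^0\|_{[R']}$ tends to zero with $\|\boldsymbol\Delta\|_{[R']}$. Once $\kappa<1$ and $(1+\kappa)/(1-\kappa)\le R/R'$, the vector $\mathbf x/x_0$ has the required bounds. ∎

**Interpolation at the eigenvalues.** The second estimate controls the coefficients of polynomials of high degree.

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for $n\le N$ and $p(z)=\sum_{i<n}p_iz^i$,*
$$\sum_i|p_i|\lambda_n^i\le n\,e^{C_0N/n}\max_{j\le n}|p(\lambda_j)| .$$

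*Proof.* By Lagrange interpolation, it suffices to show for each $j\le n$ that
$$\prod_{i\le n,\ i\ne j}\frac{1+\lambda_n/\lambda_i}{|1-\lambda_j/\lambda_i|}\le e^{C_0N/n}.$$
The logarithm of the numerator is at most $\sum_{b\ge0}e^{-bn/(2N)}\le1+2N/n$.

Put $d_i=|t_i-t_j|=|i-j|(i+j-1)/(2N)$ and $\psi(x)=-\log(1-e^{-x})$. The factors of the denominator are at least $1-e^{-d_i}$ for $i<j$, and at least $e^{d_i}-1$ for $i>j$. Its negative logarithm is therefore at most
$$\sum_{i\ne j}\psi(d_i)-\sum_{i>j}d_i .$$
The function $\psi$ is decreasing, and both $\psi(x)$ and $\psi(x^2)$ are integrable on $(0,\infty)$.

If $j\ge n/2$, then $d_i\ge|i-j|n/(4N)$, and the first sum is $O(N/n)$.

If $j<n/2$, we use $d_i\ge(i-j)^2/(2N)$. The first sum is $O(\sqrt N)$, and the second is at least $n^3/(48N)$. Since $\sqrt N=(n^3/N)^{1/4}(N/n)^{3/4}$, Young's inequality bounds the difference from above by $O(N/n)$. ∎

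### 5.2. Consequences for accelerated schemes

**Complex numbers that act like eigenvalues.** Every eigenvalue $z$ of $\mathbf S$ satisfies $|p(z)|\le\|p(\mathbf S)\|_1$. For polynomials of restricted degree, the same inequality holds on a two-dimensional set.

**Proposition 5.3.** *For $0<R_0<t_0$ there are $c,C,m_0>0$ with the following property. Suppose $m\ge m_0$, $t\ge t_0$, and $N\ge m^{3/2}$. Then every real polynomial $p$ of degree at most $\max(ch,\,m-Ch)$ satisfies*
$$\max_{|u|\le R_0}|p(\lambda_me^u)|\le\|p(\mathbf S)\|_1 .$$
*In particular, this holds for $\deg p\le cm/(c+C)$.*

*Proof.* The hypotheses give $\sqrt m\le h\le m/(2t_0)$, and we may assume $h\ge2$. Adding a constant to $p$ changes only the diagonal entry in the column $\hat0$ of $p(\mathbf S)$. By Lemma 2.1,
$$\|p(\mathbf S)\|_1=|p(\lambda_m)|+\|p(\mathbf S)-p(\lambda_m)\mathbf I\|_1 .$$
It thus suffices to treat the case $p(\lambda_m)=0$. Write
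$$f(z)=p(\lambda_mz)=\sum_if_iz^i,\qquad \nu=\|p(\mathbf S)\|_1,\qquad M=\max_{|u|\le R_0}|f(e^u)| .$$
We must show $M\le\nu$. Fix $R\in(R_0,t_0)$.

*Step 1: The top levels.* Let $0<\delta<\min(1/2,t_0)$ and $L=\lceil\delta h\rceil$. Define an infinite upper triangular matrix by
$$T_{b,b+a}=\frac{P_{m-b,\,m-b-a}}{\lambda_mt^a}=\frac{\lambda_{m-b-a}}{\lambda_m}\,{m-b\brace m-b-a}\binom m2^{-a}\qquad\text{if }a+b<L,$$
and by $T_{b,b+a}=1/a!$ otherwise. In the first case $a+b\le\delta h$, so the ratio of eigenvalues lies between $1$ and $(1-1/h)^{-\delta h}\le e^{2\delta}$. We also have
$$\frac{(n)_{2a}}{2^aa!}\le{n\brace n-a}\le\frac1{a!}\binom n2^a .$$
The lower bound counts partitions into pairs and singletons. The upper bound holds because a partition into $n-a$ blocks is determined by a spanning forest with $a$ edges. Using $m-b-2a\ge m(1-\delta/t_0)$ for $a+b<L$, we get
$$(1-\delta/t_0)^{2a}\le a!\,T_{b,b+a}\le e^{2\delta}\qquad\text{for all }a,b\ge0 .$$
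Consequently, $\|\mathbf T-\mathbf T^0\|_{[R]}\le e^{2\delta+R}-e^{(1-\delta/t_0)^2R}$. Fix $\delta$ so small that Lemma 5.1 applies. For every $R_1>0$, we also have $\|\mathbf T\|_{[R_1]}\le\Lambda$, where $\Lambda=e^{R_1+1}$.

*Step 2: Testing against an eigenvector.* Let $|u|\le R_0$ and take $\mathbf x$ from Lemma 5.1. Then
$$f(e^u)=\sum_bf(\mathbf T)_{0b}\,x_b .$$
For $b<L$, triangularity gives $f(\mathbf T)_{0b}=t^{-b}p(\mathbf P)_{m,m-b}$, which vanishes for $b=0$. By (2.3), these terms contribute at most $(R/t_0)\nu$ in modulus. For any $R_1>R$, the remaining terms contribute at most $(R/R_1)^L\|f(\mathbf T)\|_{[R_1]}$. Therefore
$$M\le\frac R{t_0}\,\nu+\Big(\frac R{R_1}\Big)^{\delta h}\sum_i|f_i|\Lambda^i.\tag{5.1}$$
Note that $\delta$ does not depend on $R_1$.

*Step 3: Degree at most $ch$.* Take $R_1=2R$. The set $\{e^u:|u|\le R_0\}$ contains a disk of some radius $\kappa>0$ around $1$. Expand $f$ in powers of $z-1$ and apply Cauchy's estimate. This gives
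$$\sum_i|f_i|\Lambda^i\le M\Big(1+\frac{\Lambda+1}\kappa\Big)^{\deg p}.$$
For small enough $c$, the right side is at most $2^{\delta h/2}M$. Then (5.1) yields $M\le(R/t_0)\nu+2^{-\delta h/2}M$. Since $R<t_0$ and $h\ge\sqrt m$, it follows that $M\le\nu$ for large $m$.

*Step 4: Degree at most $m-Ch$.* Take
$$R_1=R\,e^{(2C_0+2)/\delta},\qquad C=4\log\Lambda+2,\qquad n=m-\lfloor Ch/2\rfloor .$$
We may assume $Ch\le m$, since otherwise this case is empty. Then $n\ge m/2$ and $n>\deg p$. Furthermore,
$$\frac{\lambda_m}{\lambda_n}\le e^{-(m-n)n/N}\le e^{-(C/2-1)/2}=\frac1\Lambda .$$
The $p(\lambda_j)$ are eigenvalues of $p(\mathbf S)$, so they are bounded by $\nu$ in modulus. Lemma 5.2 and $n\le e^{\sqrt m}\le e^h$ give
$$\sum_i|f_i|\Lambda^i\le\sum_i|p_i|\lambda_n^i\le e^{(2C_0+1)h}\,\nu .$$
By (5.1), $M\le(R/t_0+e^{-h})\nu\le\nu$ for large $m$.

The last claim follows from $\max(ch,m-Ch)\ge cm/(c+C)$. ∎

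**Sharpness of the three thresholds.** We can now prove the converse of Theorem 3.2.

**Theorem 5.4.** *Let $\mathcal R$ be one of the three families, let $\theta$ be its critical value, and let $t_0>\theta$. There is $c>0$, depending only on $\mathcal R$ and $t_0$, such that*
$$\|r(\mathbf S)\|_1\ge1\qquad\text{for all } r\in\mathcal R\text{ with }\deg r\le cm,$$
*whenever $N\ge m$ and $m(m-1)/(2N)\ge t_0$.*

*Proof.* If $cm<1$, only $r=1$ is admissible. By decreasing $c$, we may therefore assume that $m$ is large and $c<1$. If $N<m^{3/2}$, Theorem 4.4 applies. Assume from now on that $N\ge m^{3/2}$.

For $\mathcal R_{\rm all}$, use Proposition 5.3 with $R_0=\pi$. The points $\lambda_me^u$ with $u\in[-\mathrm i\pi,\mathrm i\pi]$ form a full circle around the origin. By the maximum principle,
$$\|r(\mathbf S)\|_1\ge\max_{|z|=\lambda_m}|r(z)|\ge|r(0)|=1 .$$

For $\mathcal R_{\rm real}$, use $R_0=\pi/2$ and $u=\mathrm i\pi/2$. This gives
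$$\|r(\mathbf S)\|_1\ge|r(\mathrm i\lambda_m)|=\prod_j(1+\eta_j^2\lambda_m^2)^{1/2}\ge1 .$$

For $\mathcal R_{\rm stat}$, the previous case covers $t\ge2$, so let $t_0\le t<2$. Let $x$ attain the minimum defining $\theta_{\rm stat}$, and put $s=x+\mathrm i\arccos(e^{-x}/2)$. Then $|1-e^{-s}|=1$ and
$$|t_0-s|^2=t_0^2-2x(t_0-\theta_{\rm stat})<t_0^2 .$$
Fix $R_0\in(|t_0-s|,t_0)$, and let $m'\le m$ be the least order with $t_{m'}\ge t_0$. Since $t_0>1$ and $t<2$, we have $m'\ge\sqrt{2N}\ge m/2$. As $N\to\infty$, we have $-\log\lambda_{m'}\to t_0$. For large $m$, the point $u=-s-\log\lambda_{m'}$ therefore satisfies $|u|\le R_0$.

At order $m'$, Proposition 5.3 bounds the norm from below by $|r(e^{-s})|=1$, for all degrees up to a constant multiple of $m$. The monotonicity in Lemma 2.1 transfers this bound to order $m$. ∎

**Almost all steps are needed.** As $N/m^2$ decreases, the stagnation extends over nearly the whole nonstationary iteration.

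**Theorem 5.5.** *There is an absolute constant $C$ such that $B_k=1$ whenever $N\ge m$ and $0\le k\le m-CN/m$.*

*Proof.* Take $C$ and $m_0$ from Proposition 5.3 with $R_0=\pi$ and $t_0=4$. Enlarge $m_0$ so that Theorem 4.4 covers $N<m^{3/2}$ for $m\ge m_0$. Then enlarge $C$ to at least $\max(8,m_0)$. If $m<m_0$ or $t<4$, we have $m-Ch<1$, and the claim reduces to $B_0=1$. In all other cases, either Theorem 4.4 applies or Proposition 5.3 and the maximum principle do. ∎

**Corollary 5.6.** *Let $k^*$ be the least depth with $B_{k^*}\le1/2$, and fix $\varepsilon\in(0,1)$. As $m\to\infty$ with $N\ge m$, the following hold.*

1. *If $N\ge(1+\varepsilon)m^2/(2\pi)$, then $k^*=O(1)$.*
2. *If $N\le(1-\varepsilon)m^2/(2\pi)$, then $k^*=\Theta(m)$.*
3. *We have $k^*/m\to1$ if and only if $N/m^2\to0$.*
4. *If $N\le m(m-1)/(60\log m)$, then $k^*=m$. If $N\ge(1+\varepsilon)m^2/(2\log m)$, then eventually $k^*<m$.*

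*Proof.* Claims 1 and 2 follow from Theorems 3.2 and 5.4, together with $B_m=0$. Claim 4 follows from Theorems 4.4 and 4.5. For claim 3, Theorem 5.5 gives $k^*/m\ge1-CN/m^2$. Conversely, suppose $N/m^2$ is bounded away from zero along a subsequence. Then $t$ is bounded and $\min(m,N/m)$ has order $m$. Theorem 4.5 gives $B_{m-\ell}\le1/2$ for some $\ell$ of order $m$. ∎

## 6. Comparison, conclusion, and outlook

**Comparison to Schäfer and other work on bias correction.** The closest earlier work is [17], which supplies the matrix $\mathbf S$, its reduction to levels, the choice of norm, and the idea of step sizes. Its negative result concerns one step of the ordinary iteration with $N=o(m^2)$. Our results locate the exact constants and cover all weights and many steps.

Jiao and Han [10] prove lower bounds in the binomial model at fixed depth and identify the limit of infinite depth. Koltchinskii [13] and, more recently, Liu and Schäfer [14] bound the bias of the iterated bootstrap from above for functionals of Gaussian covariances. Chang and Kuchibhotla [2] use corrections of growing order that require derivatives of the functional. We know of no earlier lower bound that applies to arbitrary step sizes in the nonparametric bootstrap.

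**Comparison to the theory of nonnormal matrices.** It is well known that eigenvalues can mispredict the convergence of Krylov methods. Proposition 5.3 is a statement, for real polynomials, about the polynomial numerical hull of Nevanlinna [15] and Greenbaum [6]. Such hulls were studied for Jordan blocks and triangular Toeplitz matrices in [4]. The use of geometrically decaying approximate eigenvectors comes from [16, 18], and Lemma 5.1 is an instance of the stability of right-invertible operators. Large pseudospectra of Markov generators were observed in [3]. What is specific here is the exact inequality for $\mathbf S$ up to degree $m-O(N/m)$, and the sign argument that reaches degree $m-1$.

**Scope of the lower bounds.** Our bounds concern the worst case over bounded kernels. Moment polynomials approach this worst case as their number of variables grows. A particular functional, such as the analytic examples of [17], can have much smaller bias.

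The bounds also concern only size-$N$ resamples with nonrandom weights. They do not cover jackknife combinations of different sample sizes. Nor do they cover U-statistics, which use the kernel itself and are unbiased for $N\ge m$ [9]. We make no claim about the variance of the accelerated schemes.

**Conclusion and outlook.** Acceleration lowers the sample size needed for uniform linear convergence to $m^2/(2\pi)$ and no further. Below this size by a fixed factor, the nonstationary bootstrap has optimal depth up to a constant. Two questions remain open. One is the behavior inside the critical windows, where $t$ tends to one of the three thresholds. The other is the constant at which depth $m$ ceases to be necessary, which Corollary 5.6 places between $1/60$ and $1/2$ in units of $m^2/\log m$.
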